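\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\g}{\mathbf g}
\newcommand{\1}{\mathbf 1}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cY}{\mathcal Y}
\newcommand{\bk}{\bar\kappa}
\newcommand{\bu}{\bar u}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\erfc}{erfc}

\begin{document}
\title{Digital perceptrons: the depth needed to match real weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}\vspace*{0.1in}

A digital perceptron of depth $L$ has $n$ integer weights of absolute value at most $L$. Stojnic \cite{Sto13} bounded the storage capacities of discrete perceptrons from above, and studied the box-constrained perceptron as the expected large $L$ limit of the digital ones. We determine the distance to this limit for standard Gaussian patterns and zero margin. If $L\to\infty$ and $L=o(n\sqrt{\log n})$, the digital perceptron stores $(c_*+o(1))\,n\sqrt{\log L}/L$ fewer patterns than the box-constrained one, in probability. Here $c_*=4e^{-(3+\gamma)/2}$ and $\gamma$ is Euler's constant. At depth of order $n\sqrt{\log n}$ the number of lost patterns has an explicit limit law. In particular, if $L_*$ is the least depth at which no pattern is lost, then $c_*n\sqrt{\log n}/(2L_*)$ converges to the law with density $\erfc(\sqrt{u/2})$. Along the way we find the limit law of the maximum margin at the last moment at which the patterns can be stored.

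\vspace*{0.2in}\noindent{\bf Index Terms: Digital perceptrons; storage capacity; synaptic depth.}

\section{Introduction}

A perceptron with $n$ real weights stores about $2n$ random patterns \cite{Wen62,Cov65}. Gardner's statistical mechanics approach \cite{Gar88} extended this count to positive margins, and led to predictions for $\pm1$ weights \cite{KM89} and for other finite alphabets \cite{GS90}. Stojnic \cite{Sto13} proved that the replica symmetric values are upper bounds for the $\pm1$ and $0/1$ perceptrons. He noted that the method adapts to the digital perceptrons of \cite{GS90}, whose weights are integers bounded by a depth $L$. He also suggested that these converge, as $L$ grows, to the box-constrained perceptron, and he computed the capacity of the latter exactly.

The box-constrained capacity bounds every digital capacity from above. We ask by how much this bound can be improved at depth $L$, and from which depth on it cannot be improved even by one pattern. The second question cannot be answered by a formula for the capacity per weight. Such a formula ignores $o(n)$ patterns, and each of the two capacities fluctuates by about $\sqrt n$. The two perceptrons have to be compared on the same patterns, with $L$ growing with $n$.

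We make this comparison for Gaussian patterns and zero margin. For $1\ll L\ll n\sqrt{\log n}$ the number of lost patterns is
\[
(c_*+o(1))\frac{n\sqrt{\log L}}{L},\qquad c_*=4e^{-(3+\gamma)/2}=0.6687\ldots
\]
One half of this statement lowers the upper bound. The other half constructs integer weights, and shows that to leading order the bound cannot be lowered further. The loss disappears at a random depth $L_*$ of order $n\sqrt{\log n}$, whose limit law we find. So the digital perceptron needs $\log_2n+\frac12\log_2\log n+O(1)$ bits per weight to store everything that real weights can store. For comparison, the worst threshold functions on the Boolean cube need order $n\log n$ bits per weight \cite{Has94}.

Section \ref{sec:setup} defines the problem and Section \ref{sec:known} reviews earlier work. Section \ref{sec:box} describes the margin of the continuous perceptron just before it fails. Section \ref{sec:dig} converts that margin into a depth and ends with the main result, Theorem \ref{thm:main}. Section \ref{sec:conc} lists what remains open.

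\section{Digital perceptrons as mathematical problems}\label{sec:setup}

Let $h_1,h_2,\dots$ be independent standard normal vectors in $\R^n$, and let $H_m$ have rows $h_1^T,\dots,h_m^T$. The weight vectors that store the first $m$ patterns form the cone
\[
\cC_m=\{x\in\R^n: H_mx>0\}.
\]
The strict inequality excludes $x=0$. The box-constrained and digital capacities are
\[
M=\max\{m:\cC_m\cap[-1,1]^n\ne\emptyset\},\qquad M_L=\max\{m:\cC_m\cap\{0,\pm1,\dots,\pm L\}^n\neq\emptyset\}.
\]
Since $\cC_m$ is a cone, $M$ is also the capacity with unrestricted real weights. For $m\le M$ define the required depth and the maximum margin by
\[
L_m=\min_{x\in\cC_m\cap\Z^n}\|x\|_\infty,\qquad
\kappa_m=\max_{|x|=1}\min_{a\le m}h_a\cdot x=\dist(0,\mathrm{conv}\{h_1,\dots,h_m\}),
\]
and put $\kappa_m=0$ for $m>M$. The least lossless depth is $L_*=L_M=\min\{L:M_L=M\}$. Our results also hold for the other digital alphabet in \cite{GS90,Sto13}, which omits $0$. Indeed, the lower bound on $L_m$ allows zero weights, and the construction avoids them.

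We write $|\cdot|$ for the Euclidean norm, $t_\pm=\max(\pm t,0)$, and $\omega_j$ for the volume of the unit ball of $\R^j$. The letter $g$ denotes a standard normal variable, $\Phi$ its distribution function, and $\g$ a standard normal vector. Since $E\log|g|=-(\gamma+\log2)/2$, the constants
\[
\mu=E|g|=\sqrt{2/\pi},\qquad A=\mu\,e^{3/2-E\log|g|}
\]
satisfy $c_*=4\sqrt2\,\mu/A$. All limits are as $n\to\infty$, and ``whp'' means with probability tending to one. For random quantities, $o(\cdot)$ and $O(\cdot)$ hold in probability. For vectors they refer to the Euclidean norm. Positive constants $c,C$ may depend on fixed parameters but not on $n$.

\section{Known results}\label{sec:known}

\subsection{Statistical mechanics}

For fixed $L$, Gutfreund and Stein \cite{GS90} predicted the capacity by the zero entropy criterion of \cite{KM89}. For a related model with weights in $\{0,\dots,L\}$, Baldassi et al.\ \cite{BGLSZ16} fitted the gap to the continuous capacity by a multiple of $L^{-0.85}$. Urbanczik \cite[Section 2.2]{Urb02} averaged over rotations to bound the number of discrete solutions in terms of Gardner's volume, which he evaluated by replicas. We use his averaging idea in Section \ref{sec:lower}. Depths growing with $n$ appear in \cite{RK01}, where a crossover at $L\approx\sqrt n$ is found for the different problem of on-line learning from a discrete teacher.

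\subsection{Rigorous results}

By \cite{Wen62,Cov65}, $P(M\ge m)=P(\mathrm{Bin}(m-1,\frac12)\le n-1)$. Hence
\begin{equation}\label{eq:wendel}
(M-2n)/\sqrt{2n}\ \Rightarrow\ \mathcal N(0,1).
\end{equation}
Gardner's volume formula was proved in \cite{ST03}, for fixed $m/n$ and nonnegative margin. The capacity of the $\pm1$ perceptron is given by \cite{DS19,Hua24}, subject to numerical conditions whose verification is the subject of \cite{Shm26}. We know of no earlier determination of the order of $M-M_L$ for growing $L$, or of the order of $L_*$.

We use two theorems as tools. The first is Gordon's inequality \cite{Gor88}, in the form given in \cite[Theorem 3]{TOH15}. For closed convex $V\subset\R^m$ and independent standard normal $\g\in\R^m$, $\g'\in\R^n$,
\begin{equation}\label{eq:gordon}
P(H_mx\in V\text{ for some unit }x)\le2P(\dist(\g,V)\le|\g'|).
\end{equation}
To get this, apply the inequality to $\min_{|x|=1}\max_{|\nu|=1}(\nu^TH_mx-\max_{v\in V}\nu\cdot v)$ for compact $V$, and exhaust.

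The second is the partial coloring theorem of Lovett and Meka \cite{LM15}, with its accuracy parameter sent to zero. Let $v_1,\dots,v_m\in\R^j$, $y\in[-1,1]^j$ and $t\ge0$, with $me^{-t^2/16}\le j/16$. Then some $y'\in[-1,1]^j$ has at least $j/2$ coordinates in $\{\pm1\}$ and satisfies $|v_a\cdot(y'-y)|\le t|v_a|$ for all $a$.

We also use Gaussian and spherical concentration, and two standard facts on an $n\times n$ matrix with independent $\mathcal N(0,1/n)$ entries. Its singular values follow the quarter-circle law, and $n^{-1}\log|\det|$ tends to $-1/2$, which is the logarithmic moment of that law. At any fixed tolerance both fail with exponentially small probability. For the first see \cite{GZ00}. The second follows by writing the determinant as a product of independent $\chi$ variables.

\subsection{Simple bounds for digital perceptrons}

The counting argument of \cite{Sto13} bounds the capacity per weight by $\log_2(2L+1)$, which exceeds $2$ when $L\ge2$. The basic comparison argument of \cite{Sto13} gives the bound $\frac2n(E\max_x\g\cdot x/|x|)^2$, where $x$ ranges over nonzero digital vectors. Rounding $\g$ to the grid $\frac{2\sqrt{\log L}}L\{0,\pm1,\dots,\pm L\}$ shows that this is at least $2-O(\log L/L^2)$ as $n\to\infty$. The deficit that it detects is thus at most of the order of the square of the true one.

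\section{Box-constrained perceptrons near capacity}\label{sec:box}

Let $N(\kappa)=\#\{m\geq1:0<\kappa_m\le\kappa\}$. The times counted are the last $N(\kappa)$ times up to $M$. In this section we determine $N(\kappa)$ for small $\kappa$.

\subsection{Probabilistic analysis}

Suppose that $\kappa_m>0$, and write $H,\cC,\kappa$ for $H_m,\cC_m,\kappa_m$. Let $x$ be the unit vector of maximum margin, and put $z=Hx$. Almost surely the active set $S=\{a:z_a=\kappa\}$ has size $s\le n$, and
\[
\kappa x=\sum_{a\in S}\lambda_ah_a,\qquad\lambda_a>0,\quad\sum_{a\in S}\lambda_a=1.
\]
Let $H_S$ consist of the active rows, and put $G=H_S-\kappa\1x^T$. Then $\lambda^TG=0$. Let $\cD(G)$ be the product of the $s-1$ nonzero singular values of $G$.

Decomposing according to $S$ gives exact formulas, as in \cite{BCL10} for patterns on the sphere. They become especially simple after summation over $m$.

\begin{lemma}\label{lem:exact}
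Given $\kappa>0$, let $\ell_1,\ell_2,\dots$ be independent $\mathcal N(\kappa,1)$ variables conditioned to be positive, and put $T_s=\ell_1+\dots+\ell_s$. For measurable $f\ge0$,
\begin{equation}\label{eq:exact}
\sum_mE[f(\kappa,s,\lambda);\kappa_m>0]=\int_0^\infty\frac2{\Phi(\kappa)}\sum_{s=1}^nE\left[f\Big(\kappa,s,\frac{(\ell_a)_{a\le s}}{T_s}\Big)\,T_s\,e^{-\kappa T_s}\frac{(\kappa T_s)^{n-s}}{(n-s)!}\right]d\kappa.
\end{equation}
Under the measure on the left the following hold.
\begin{enumerate}
\item Given $(\kappa,s,\lambda)$, the number $m-s$ is distributed as the number of failures before the $(s+1)$st success, in trials with success probability $\Phi(\kappa)$.
\item Given also $m$ and $S$, the law of $G$ is the standard Gaussian law on $\{G:\lambda^TG=0\}$, reweighted by $\cD(G)$.
\item Given also $H_S$, the other rows of $H$ are independent standard normal vectors conditioned on $z_a>\kappa$.
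\end{enumerate}
Moreover, $\det(H_SH_S^T)^{1/2}\ge\kappa\cD(G)$.
\end{lemma}

\begin{proof}
Fix $m$ and $S$. For the moment let $\kappa x=\sum_S\lambda_ah_a$ be the point of the affine hull of $(h_a)_{a\in S}$ nearest to $0$. Then $S$ is the active set exactly when $\lambda>0$ and $h_a\cdot x>\kappa$ for $a\notin S$. Given $H_S$, the last condition has probability $\Phi(-\kappa)^{m-s}$. This proves 3.

Take an orthogonal $s\times s$ matrix $O$ with first row $\1^T/\sqrt s$. Let $\bar h^T$ be the first row of $OH_S$, and let $B$ consist of the other rows. Then $\sqrt s\,O\lambda=(1,\beta)$, where $\beta$ minimizes $|\bar h+B^T\beta|$. The squared minimum $s\kappa^2$ is a $\chi^2_d$ variable with $d=n-s+1$, independent of $(B,\beta)$. The pair $(B,\beta)$ has density proportional to
\[
\det(BB^T)^{1/2}\exp(-\|B\|_F^2/2-|B^T\beta|^2/2).
\]
Put $B_0=(I+\beta\beta^T)^{1/2}B$. Then $\beta$ and $B_0$ are independent, with densities proportional to
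\[
(1+|\beta|^2)^{-(n+1)/2}\qquad\text{and}\qquad\det(B_0B_0^T)^{1/2}e^{-\|B_0\|_F^2/2}.
\]
Since $OG=\binom{-\beta^T}{I}B$, the matrix $B_0$ represents $G$ in an orthonormal basis of $\lambda^\perp$. This proves 2. It also gives $\det(H_SH_S^T)=s\kappa^2\det(BB^T)=\kappa^2\cD(G)^2/|\lambda|^2$, and $|\lambda|\le1$ when $\lambda>0$.

In the coordinates $\beta$, the uniform measure on a hemisphere has density proportional to $(1+|\beta|^2)^{-s/2}$. So $v=\lambda/|\lambda|$ has density proportional to $(v\cdot\1)_+^d$ on the sphere. With $\g\in\R^s$ and $T=\g\cdot\1$, the density in $\kappa$ of $E[f;\lambda>0]$ is therefore
\[
\frac{E[f(\kappa,s,\g/T)T^d;\g>0]}{s^{d/2}Eg_+^d}\cdot\frac{s^{d/2}\kappa^{d-1}e^{-s\kappa^2/2}}{2^{d/2-1}\Gamma(d/2)}
=\frac{2\Phi(\kappa)^s\kappa^{d-1}}{(d-1)!}E[f\,T_s^de^{-\kappa T_s}].
\]
Here we shifted the mean of $\g$ by $\kappa\1$ and used the duplication formula $2^{d/2-1}\Gamma(d/2)Eg_+^d=(d-1)!/2$. Finally, $\sum_m\binom ms\Phi(-\kappa)^{m-s}=\Phi(\kappa)^{-s-1}$ gives 1 and (\ref{eq:exact}).
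\end{proof}

From now on fix a deterministic sequence $\bk$ with
\begin{equation}\label{eq:range}
\bk\to0,\qquad\liminf n\bk>0,
\end{equation}
and put $u=2\mu n\kappa$ and $\bu=2\mu n\bk$. To describe a typical time with margin at most $\bk$, define a probability measure on pairs $(m,(h_a)_{a\ge1})$ by
\[
Q(\mathcal E)=\frac1{EN(\bk)}\sum_mP\big(0<\kappa_m\le\bk,\ (m,(h_a))\in\mathcal E\big).
\]
This measure is invariant under simultaneous orthogonal transformations of the patterns. Under $Q$, the patterns after time $m$ are standard normal and independent of $(m,H)$. Unless $P$ is mentioned, probabilistic statements about $H$ refer to $Q$.

\begin{lemma}\label{lem:typ}
We have $EN(\bk)\sim2\bu$. Under $Q$, the ratio $\kappa/\bk$ is asymptotically uniform on $(0,1)$, $m/n\to2$, and $n-s\le n\sqrt{\bk}$ whp. Also, for each fixed $\zeta\ge0$,
\begin{equation}\label{eq:lln}
\frac1n\sum_{a\in S}\log(\mu n\lambda_a+\zeta)\to E\log(|g|+\zeta).
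\end{equation}
\end{lemma}

\begin{proof}
Given $\ell$, let the $\pi_a$ be independent Poisson variables with means $\kappa\ell_a$. The sum over $s$ in (\ref{eq:exact}) is the expectation of $fT_s$ on the event that the walk $j\mapsto\sum_{a\le j}(1+\pi_a)$ visits $n$, where $s$ is the time of the visit.

To miss $n$, the walk must leave some site $n-i$, $i\ge1$, by a step with $\pi_a\ge i$. This has probability at most $\sum_iP(\pi_1\ge i)=O(\kappa)$. If it visits $n$, then $n-s\le\sum_{a\le n}\pi_a$, which has mean $O(n\kappa)$. The variables $\ell_a$ are asymptotically half-normal, and both $\ell_a$ and $\log\ell_a$ are bounded in $L^2$. So the law of large numbers gives $T_s/n\to\mu$ and (\ref{eq:lln}), uniformly in $\kappa\le\bk$.

The weight $T_s/n\le T_n/n$ is bounded in $L^2$. Hence the integrand of (\ref{eq:exact}) is $(4\mu+o(1))n$ for $f=1$, and the exceptional events contribute $o(n)$ to it. The claim on $m$ follows from part 1 of Lemma \ref{lem:exact}.
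\end{proof}

Two rules carry Gaussian estimates over to $Q$.
\begin{itemize}
\item[(T1)] An event of $P$-probability $o(1/n)$ has $Q$-probability $o(1)$. This holds because $m\le3n$ whp and $EN(\bk)\ge c$. For example, $\|H\|\le3\sqrt n$ whp.
\item[(T2)] An event involving $G$ and auxiliary randomness has $Q$-probability $o(1)$ if, without the reweighting, it has probability $o(1/n)$ uniformly in $(\kappa,s,\lambda)$. This follows from Cauchy--Schwarz, since
\[
\frac{E\cD^2}{(E\cD)^2}=\prod_{j=n-s+2}^n\frac j{(E\chi_j)^2}\le\prod_{j\le n}\Big(1+\frac1j\Big)=n+1.
\]
\end{itemize}

\subsection{Upper-bounding the width of the cone}

Every $v\in\cC$ has $\kappa x\cdot v=\lambda^TH_Sv>0$. So it is a positive multiple of a point of $x+K$, where
\[
K=\{y\perp x:H(x+y)\ge0\}.
\]
Put $\sigma=\sup_{y\in K}|y|$, $f_K(v)=\sup_{y\in K}v\cdot y$ and $w=E_{\g}f_K(\g)$. Given $H$, the variance of $f_K(\g)$ is at most $\sigma^2$.

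\begin{lemma}\label{lem:thin}
Under $Q$, $\1^THv=(\mu+o(1))n|v|$ uniformly over $v$ with $Hv\ge0$. Moreover, $\sigma\to0$.
\end{lemma}

\begin{proof}
Fix a small $\epsilon>0$ and a deterministic $m$ with $|m-2n|\le\epsilon^2n/100$. Apply (\ref{eq:gordon}) to the two sets $V_\pm=\{v\ge0:\pm(\1\cdot v-\mu n)\ge\epsilon n\}$. For $v\ge0$,
\[
|\g-v|^2\ge|\g_-|^2+(\1\cdot\g_+-\1\cdot v)^2/m.
\]
The quantities $|\g_-|^2$ and $\1\cdot\g_+$ concentrate at $m/2$ and $\mu m/2$. Outside an exponentially unlikely event we thus have $\dist(\g,V_\pm)^2\ge(1+\epsilon^2/20)n>|\g'|^2$. A union bound over $m$ and (T1) give the first claim. For a unit $v$ with $Hv\ge0$, apply that claim to $x$, $v$ and $x+v$. By linearity $|x+v|\to2$ uniformly, which gives $\sigma\to0$.
\end{proof}

The squared width of a cone controls how many random constraints it survives \cite{Gor88,ALMT14}. For a thin cone this is accurate even for a single constraint. Put
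\[
W_k=\sum_{a=m+1}^{m+k}(h_a\cdot x)_-^2,\qquad W_0=0.
\]
This is a random walk with steps distributed as $g_-^2$, independent of $(m,H)$.

\begin{lemma}\label{lem:death}
For fixed $\epsilon>0$ and any deterministic $k=k(n)$, $\ Q(M\ge m+k,\ \sqrt{W_k}>w+\epsilon)\to0$.
\end{lemma}

\begin{proof}
Combine the $k$ new patterns with the nonnegative coefficients $(h_a\cdot x)_-/\sqrt{W_k}$. The result is $-\sqrt{W_k}\,x+\g'$, where $\g'$ is standard normal on $x^\perp$ given $H$ and $W_k$. If $M\ge m+k$, then $f_K(\g')\ge\sqrt{W_k}$. Now use Chebyshev's inequality and $\sigma\to0$.
\end{proof}

The next lemma bounds the width by the margin. Its proof applies the Gaussian rotation of Maurey and Pisier \cite{Pis86} to the mean of the patterns.

\begin{lemma}\label{lem:width}
For fixed $\epsilon>0$, $\ Q(w^2>u+\epsilon\bu)\to0$.
\end{lemma}

\begin{proof}
By discretizing $u/\bu$, it suffices to show that $Q(\mathcal B)\to0$, where $\mathcal B=\{u\le p^2\bu,\ w\ge p'\sqrt{\bu}\}$ and $0<p<p'$ are fixed.

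Take an independent $\g$, let $\bar h=m^{-1/2}\sum_{a\le m}h_a$, and put
\[
h_a^\phi=h_a+\frac{(\cos\phi-1)\bar h+\sin\phi\,\g}{\sqrt m},\qquad\g^\phi=\cos\phi\,\g-\sin\phi\,\bar h.
\]
Under $P$, for fixed $m$ and $\phi$, the vectors $h_1^\phi,\dots,h_m^\phi,\g^\phi$ are independent and standard normal. Let $F(\phi)$ be the distance from $0$ to the convex hull of the $h_a^\phi$. This function is Lipschitz. Where $F>0$ we have $F'=\xi_\phi/\sqrt m$, with $\xi_\phi=\g^\phi\cdot x^\phi$ and $x^\phi$ the vector of maximum margin. Under $P$, the variable $\xi_\phi$ is standard normal given $F(\phi)>0$ and the value of $F(\phi)$.

Put $\theta=p\sqrt{\bu}/(\mu n)$ and $\phi_0=\theta\sqrt m$, so that $\phi_0\to0$ under $Q$. Test $F(\phi_0)$ on the direction of $x+y$, where $y$ attains $f_K(\g)$. When $\g\cdot x\ge0$, Lemma \ref{lem:thin} gives
\[
F(\phi_0)\ge\theta\Big[(1-o(1))(\g\cdot x+f_K(\g))-(1+o(1))\tfrac12p\sqrt{\bu}\Big].
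\]
Also $f_K(\g)=w+o(1)$, and $F(0)\le p^2\bk=\frac12\theta p\sqrt{\bu}$ on $\mathcal B$.

Fix $0<\delta<\frac12(p'-p)\liminf\sqrt{\bu}$ and $t>0$. On $\mathcal B\cap\{\g\cdot x\ge t\}$, outside an event of $Q$-probability $o(1)$, we obtain $F(\phi_0)-F(0)\ge\theta(t+2\delta)$. The same then holds for $\min(F,\kappa')$, where
\[
\kappa'=p^2\bk+\theta(t+2\delta)\le C(1+t)\bk
\]
and $C$ does not depend on $t$. Integrating the derivative of $\min(F,\kappa')$ shows that on this event
\[
\frac1{\phi_0}\int_0^{\phi_0}(\xi_\phi-t-\delta)_+\,1\{0<F(\phi)<\kappa'\}\,d\phi\ge\delta.
\]
Take $P$-expectations and sum over $m$. This yields
\[
\delta\,EN(\bk)\big(Q(\mathcal B)\Phi(-t)-o(1)\big)\le E(g-t-\delta)_+\,EN(\kappa').
\]
Lemma \ref{lem:typ} applies to both $\bk$ and $\kappa'$, so
\[
\limsup Q(\mathcal B)\le\frac{C(1+t)E(g-t-\delta)_+}{\delta\,\Phi(-t)}.
\]
The right side tends to $0$ as $t\to\infty$.
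\end{proof}

Lemmas \ref{lem:death} and \ref{lem:width} only bound the remaining lifetime of the cone from above. Because the mean of $N(\bk)$ is known, that is enough for the following theorem.

\begin{theorem}\label{thm:margin}
Let the patterns be independent and standard normal. The following hold under $P$.
\begin{enumerate}
\item If $\bk\to0$ and $n\bk\to\infty$, then $N(\bk)/(4\mu n\bk)\to1$ in $L^1$.
\item For fixed $k\ge1$, the variable $2\mu n\kappa_{M-k+1}$ converges to the law with density $2P(W_{k-1}\le u<W_k)$ on $u>0$. For $k=1$ this density is $\erfc(\sqrt{u/2})$.
\end{enumerate}
\end{theorem}

\begin{proof}
For 1, take $k=\lceil(2+\epsilon)\bu\rceil$. Since $W_k/k\to\frac12$, Lemmas \ref{lem:death} and \ref{lem:width} give $Q(M\ge m+k)\to0$. This says that $E(N(\bk)-k)_+=o(\bu)$. As $\epsilon$ is arbitrary and $EN(\bk)\sim2\bu$, we get $E|N(\bk)-2\bu|=o(\bu)$.

For 2, let $\nu_k$ be the sum of the laws of $2\mu n\kappa_{M-j}$ over $0\le j<k$. Take $\bu$ constant and an open interval $J\subset(0,\bu)$. Then $\nu_k(J)=EN(\bk)\,Q(u\in J,\ M<m+k)$. By Lemmas \ref{lem:typ}, \ref{lem:death} and \ref{lem:width},
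\[
\liminf\nu_k(J)\ge2\int_JP(W_k>u)\,du.
\]
The measure on the right has total mass $2EW_k=k$, as does $\nu_k$. Hence $\nu_k$ converges weakly to it. Now subtract $\nu_{k-1}$.
\end{proof}

We will also need a rough lower bound on $w$. If $\bu\to\infty$ and $k=\lceil\delta\bu\rceil$, then $Q(M<m+k)\le k/EN(\bk)\to\delta/2$. So Lemma \ref{lem:death} gives
\begin{equation}\label{eq:wlow}
\limsup Q(w^2<\delta\bu/3)\le\delta/2\qquad\text{when }\bu\to\infty.
\end{equation}

\section{Digital perceptrons}\label{sec:dig}

We keep assumption (\ref{eq:range}) and put $t_0=\sqrt{2\log(1/\bk)}$. Our aim is to show that $L_m\sim t_0/(A\kappa)$ under $Q$. Throughout, $\epsilon\in(0,\frac12)$ is fixed.

\subsection{Lower-bounding $L_m$}\label{sec:lower}

We first show that integer solutions are long. If $v\in\cC$ and $|v|\le1$, then $H_Sv$ lies in the simplex $\{r\ge0:\lambda\cdot r\le\kappa\}$, and the component of $v$ in $\ker H_S$ lies in a unit ball. By Lemma \ref{lem:exact},
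\[
\mathcal V:=\vol\{v\in\cC:|v|\le1\}\le\frac{\omega_{n-s}\,\kappa^{s-1}}{s!\,\cD(G)\prod_{a\in S}\lambda_a}.
\]
Up to factors $e^{o(n)}$, Lemma \ref{lem:typ} gives $s!=(n/e)^s$ and $\prod\lambda_a=(e^{E\log|g|}/(\mu n))^s$. Up to the same factors, (T2) applied to a product of $\chi$ variables gives $\cD(G)=(n/e)^{s/2}$. Also $\omega_j(\sqrt n/\kappa)^j\le e^{o(n)}$ for $j\le n\sqrt{\bk}$. Hence
\begin{equation}\label{eq:vol}
\mathcal V\le(A\kappa/\sqrt n)^ne^{o(n)}.
\end{equation}
Given $HH^T$, the cone is uniformly rotated, so it contains a fixed nonzero vector with probability $\mathcal V/\omega_n$. At most $\omega_n(R+\sqrt n)^n$ integer vectors have norm at most $R$. By a union bound, whp
\begin{equation}\label{eq:long}
|v|\ge(1-\epsilon)\sqrt n/(A\kappa)\qquad\text{for all }v\in\cC\cap\Z^n.
\end{equation}

Next we show that every solution has a large coordinate. Let $J=\{i:\sqrt n|x_i|>(1-\epsilon)t_0\}$. The vector $x$ is uniform on the sphere. Writing it as $\g/|\g|$ and comparing $|J|$ with a binomial variable gives $|J|/(n\bk)\to\infty$.

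Let $r$ have entries $\mathrm{sign}(x_i)$ on $J$ and $0$ elsewhere. Given $HH^T$ and $x$, the set $K$ is uniformly rotated in $x^\perp$. So the conditional mean of $\sqrt nf_K(-r)$ is at most $Cw\sqrt{|J|}$, which is $o(|J|)$ by Lemma \ref{lem:width}. For all $y\in K$ we therefore have
\[
\sqrt n\,|J|\,\|x+y\|_\infty\ge\sqrt n\,r\cdot(x+y)\ge|J|\big((1-\epsilon)t_0-o(1)\big).
\]
Since $|x+y|\le1+\sigma$, combining this with (\ref{eq:long}) gives whp
\begin{equation}\label{eq:lower}
L_m\ge(1-2\epsilon)\,t_0/(A\kappa).
\end{equation}

\subsection{Upper-bounding $L_m$}

The construction starts from $x$ and removes its few large coordinates. It then finds an integer vector that almost satisfies the constraints, and repairs the remaining violations. Conditioning on a continuous optimum and then rounding is familiar from random integer programs \cite{BDHT20}. Repairing approximate perceptron solutions goes back to \cite{KR98,DS19}. The difficulty here is to lose nothing against the volume bound (\ref{eq:vol}).

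\subsubsection{Removing large coordinates}

We use a standard argument from compressed sensing \cite{CRT06}.

\begin{lemma}\label{lem:sparse}
Let $f\ge0$ be a random sublinear function on $\R^j$. Suppose that $P(|f(v)-1|>0.1)\le p$ for each $r$-sparse unit vector $v$. With probability at least $1-(60j/r)^rp$, every unit $v$ with $\|v\|_1\le\sqrt r/10$ has $f(v)\ge\frac12$.
\end{lemma}

\begin{proof}
Take $0.1$-nets of size $21^r$ in the $\binom jr$ coordinate spheres. If $|f-1|\le0.1$ on these nets, then $0.77\le f\le1.23$ on all $r$-sparse unit vectors. Split $v$ into blocks $v_0,v_1,\dots$ of $r$ coordinates, in decreasing order of magnitude. Then $\sum_{i\ge1}|v_i|\le\|v\|_1/\sqrt r\le0.1$. Hence $f(v)\ge f(v_0)-\sum_{i\ge1}f(-v_i)\ge0.77\cdot0.9-0.123>\frac12$.
\end{proof}

\begin{lemma}\label{lem:clip}
Whp some $y\in K$ satisfies $\sqrt n\|x+\epsilon y\|_\infty\le(1+\epsilon)t_0+1$.
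\end{lemma}

\begin{proof}
For a uniform unit vector $x$, the bound $P(\sqrt n|x_1|>t)\le2e^{-t^2/2}$ gives
\begin{equation}\label{eq:tail}
E\sum_i(\sqrt n|x_i|-t)_+^2\le4ne^{-t^2/2}.
\end{equation}
With $t=(1+\epsilon)t_0$, the sum is thus whp at most $q=n\bk^{1+\epsilon}$. In that case $\sqrt n\,v\cdot x\le t\|v\|_1+\sqrt q$ for all unit $v$. If $x+\epsilon K$ misses the cube of half-side $(t+1)/\sqrt n$, a separating hyperplane gives a unit $v$ with
\begin{equation}\label{eq:sep}
\|v\|_1+\epsilon\sqrt nf_K(-v)<\sqrt q.
\end{equation}
This is impossible if $q\le1$. Passing to a subsequence, assume that $q>1$, so that $\bu\to\infty$.

Condition on $HH^T$ and $x$. Put $f=\sqrt nf_K/w$ and $r=\lceil100q\rceil=o(n)$. Whp all $r$-sparse unit vectors have $|v\cdot x|=o(1)$, and $\sigma\le1$. Concentration on the sphere of $x^\perp$ then verifies the hypothesis of Lemma \ref{lem:sparse} with $p=2e^{-cw^2}$. By (\ref{eq:wlow}), $r\log(60n/r)=o(w^2)$. So whp (\ref{eq:sep}) forces $\epsilon w/2<\sqrt q$, which has probability $o(1)$ by (\ref{eq:wlow}).
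\end{proof}

\subsubsection{Covering space by a simplex}

In the coordinates given by the active rows, the solutions lie in a simplex, and the integer vectors form a lattice with a nearly Gaussian basis. We bound the overlaps of the lattice translates of the simplex, in the spirit of Rogers' moment method for coverings \cite{Rog58}. This lattice has unusually short vectors, namely its basis vectors, so the bound needs a calculation.

\begin{lemma}\label{lem:pair}
Let $\Xi$ be an $n\times n$ matrix with independent $\mathcal N(0,1/n)$ entries. Let $\theta_a>0$ satisfy $\prod_a\theta_a=e^{3n/2}$, and put $\Delta=\{v\ge0:\theta\cdot v\le n\}$. For every integer $j\ge0$,
\[
\sum_{k\in\Z^n,\ |k|^2=j}E\vol(\Delta\cap(\Delta+\Xi k))\le\vol\Delta.
\]
\end{lemma}

\begin{proof}
Assume that $D=j/n>0$. The entries of $v=\Xi k$ are independent $\mathcal N(0,D)$ variables. The intersection is a copy of $\Delta$ scaled by
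\[
\big(1-\max(\theta\cdot v_+,\theta\cdot v_-)/n\big)_+\le(1-t/2)_+\le\min\big(e^{-t/2},\tfrac e2e^{-t}\big),\qquad t=\frac1n\sum_a\theta_a|v_a|.
\]
Let $\psi(r)=Ee^{-r|g|}=2e^{r^2/2}\Phi(-r)$. If $X$ is an independent standard exponential variable, then $\psi(r)=P(\log X-\log|g|>\log r)$. Both logarithms have log-concave densities, so $\log\psi$ is concave in $\log r$. By Jensen's inequality, each term of the sum, divided by $\vol\Delta$, is at most
\begin{equation}\label{eq:two}
\min\big(\psi(r/2),\tfrac e2\psi(r)\big)^n,\qquad r=e^{3/2}\sqrt D.
\end{equation}
The number of terms is at most $(\eta^{-D}\sum_{i\in\Z}\eta^{i^2})^n$ for any $\eta\in(0,1)$.

Let $D\le1/8$. The choice $\eta=D/2$ bounds the number of terms by $(2e/D)^{Dn}$. We therefore need
\[
\sqrt D\log(2e/D)+D^{-1/2}\log\psi(r/2)\le0.
\]
Both terms increase with $D$ in this range. For the second, this holds because $\log\psi$ is convex in $r$ and vanishes at $0$. So it suffices to check $D=1/8$. There $\frac18\log(16e)<0.48$, while $\psi(r/2)\le\psi(0.79)<0.6<e^{-0.5}$.

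Let $D\ge1/8$. The choice $\eta=e^{-1/(2D)}$ and Poisson summation bound the number of terms by $(\sqrt{2\pi eD}\,\Theta)^n$, where
\[
\Theta=\sum_{i\in\Z}e^{-2\pi^2Di^2}\le1+2.01e^{-2\pi^2D}.
\]
The continued fraction for Mills' ratio gives $\psi(r)\le\frac\mu r\cdot\frac{r^2+2}{r^2+3}$. Since $\sqrt{2\pi eD}\cdot\frac e2\cdot\frac\mu r=1$, by (\ref{eq:two}) it suffices that $\Theta\le1+1/(r^2+2)$. This holds because $2.01(e^3D+2)e^{-2\pi^2D}$ is decreasing, and is less than $0.8$ at $D=1/8$.
\end{proof}

We now turn this into a large set of admissible displacements. Put $\Lambda=\bk^{-1/4}$, so that $\Lambda\to\infty$ and $\Lambda=O(n^{1/4})$. The density of a $\Z^n$-periodic set is the volume of its intersection with $[0,1)^n$.

\begin{lemma}\label{lem:cell}
Fix $b>1/A$. Whp there is a set $\cY\subset\{Y:|Y|\le\Lambda\sqrt n\}$ such that $\cY+\Z^n$ has density at least $e^{-o(n)}$ and, uniformly over $Y\in\cY$,
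\begin{equation}\label{eq:cell}
\Big|\Big(\frac{HY}{\sqrt n}+\frac{b\,z}\kappa\Big)_-\Big|=o(\sqrt n),\qquad\dist(Y,[-\Lambda^2,\Lambda^2]^n)=o(\sqrt n).
\end{equation}
\end{lemma}

\begin{proof}
\emph{The simplex.} Number the active rows $1,\dots,s$, and pad $\lambda$ with $n-s$ zeros. Put $\theta_a=c_n(\mu n\lambda_a+\zeta)$, where $\zeta>0$ is fixed and $c_n$ makes $\prod_a\theta_a=e^{3n/2}$. By (\ref{eq:lln}), $\mu c_n$ converges to a constant, which tends to $A$ as $\zeta\to0$. Choose $\zeta$ so that $1/(\mu c_n)<b$ whp. The simplex $\Delta$ of Lemma \ref{lem:pair} then satisfies
\begin{equation}\label{eq:lam}
\lambda\cdot(v-b\1)<0\qquad(v\in\Delta).
\end{equation}
Its volume is $n^ne^{-3n/2}/n!=e^{-n/2+o(n)}$. A uniform point $v\in\Delta$ has $E|v|^2\le2\sum_a\theta_a^{-2}\le Cn$.

\emph{The lattice.} Let the first $s$ rows of $\sqrt n\,\Xi$ be $G+(\lambda_a)_{a\le s}\,\g^T/|\lambda|$, with a fresh $\g$. Let its other $n-s$ rows be fresh standard normal vectors. Without the reweighting, $\Xi$ is the matrix of Lemma \ref{lem:pair}. By (T2), its singular values $d_i$ follow the quarter-circle law and $|\det\Xi|=e^{-n/2+o(n)}$. By Markov's inequality and (T2), whp
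\begin{equation}\label{eq:pairs}
\sum_{|k|^2\le n^3}\vol(\Delta\cap(\Delta+\Xi k))\le n^5\vol\Delta.
\end{equation}

\emph{Small singular values.} Let $I=\{i:d_i<\Lambda^{-1/2}\}$, and let $\Pi$ project onto the corresponding left singular vectors. Then $|I|=o(n)$. The $d_i$ are bounded, and their logarithmic moment converges to that of their limit law. So their logarithms are uniformly integrable, and $\prod_Id_i=e^{-o(n)}$.

The left singular vectors of a Gaussian matrix are uniformly distributed. For fixed $\delta>0$, those of the $\lceil\delta n\rceil$ smallest singular values therefore carry at most a fraction $2\delta$ of the squared norm of a fixed vector, except with exponentially small probability. Apply this and (T2) to $v-b\1$, for an independent uniform $v\in\Delta$. Whp, on at least half of $\Delta$ by volume,
\[
|v-b\1|\le C\sqrt n\qquad\text{and}\qquad|\Pi(v-b\1)|=o(\sqrt n).
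\]

Tile the range of $\Pi$ by boxes whose side along the $i$th singular vector is $d_i$. At most $\omega_{|I|}(2\sqrt n)^{|I|}/\prod_Id_i=e^{o(n)}$ boxes contain such a point $\Pi(v-b\1)$. Choose the box for which the corresponding points $v$ have the largest volume. Call the set of these points $\Delta'$, and the center of the box $v_0$. Then $|v_0|=o(\sqrt n)$. Put
\[
\cY_0=\Xi^{-1}(\Delta'-b\1-v_0).
\]
This set has volume at least $e^{-o(n)}$. Its points satisfy $|Y|^2\le|I|+C^2\Lambda n\le\Lambda^2n$.

\emph{The constraints.} Let $Y\in\cY_0$. Then $GY/\sqrt n$ is the projection onto $\lambda^\perp$ of the first $s$ coordinates of $v-b\1-v_0$, for some $v\in\Delta$. By (\ref{eq:lam}), projecting $v-b\1$ can only increase its coordinates. The entries of $(H_S-G)Y/\sqrt n$ are at most $\kappa\Lambda=o(1)$ in absolute value. This proves the first bound in (\ref{eq:cell}) on the active rows.

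Now take $Y$ uniform in $\cY_0$, and condition on $H_S$, $\Xi$ and $Y$. For $a\notin S$, part 3 of Lemma \ref{lem:exact} shows that $z_a>0$ has density at most $1$. Since $\kappa\Lambda\to0$, it also gives
\[
\frac{h_a\cdot Y}{\sqrt n}+\frac{bz_a}\kappa\ge\frac{bz_a}{2\kappa}-\Lambda|g_a|,
\]
with $g_a$ standard normal and independent of $z_a$. So the negative part has second moment at most $C\kappa\Lambda^3=o(1)$.

The set $\Delta'$ and the point $v_0$ depend on $\Xi$ only through $\Xi\Xi^T$. Hence the law of $Y$ is rotation invariant. By (\ref{eq:tail}), its mean squared distance from $[-\Lambda^2,\Lambda^2]^n$ is at most $4n\Lambda^2e^{-\Lambda^2/2}=o(n)$. By Markov's inequality, whp (\ref{eq:cell}) holds on a subset $\cY\subset\cY_0$ of at least half the volume.

\emph{The density.} Apply Cauchy--Schwarz to $\sum_k1_{\cY+k}$ on $[0,1)^n$. By (\ref{eq:pairs}), the density of $\cY+\Z^n$ is at least
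\[
\frac{(\vol\cY)^2}{\sum_k\vol(\cY\cap(\cY+k))}\ge\frac{(\vol\cY)^2\,|\det\Xi|}{n^5\vol\Delta}\geq e^{-o(n)}.\qedhere
\]
\end{proof}

\subsubsection{Repairing small violations}

\begin{lemma}\label{lem:repair}
There is $\delta=\delta(\epsilon)>0$ such that the following holds whp. For every $v\in\R^m$ with $|v|\le\delta\sqrt n$, some $k\in\{-1,0,1\}^n$ satisfies $Hk/\sqrt n>v-\epsilon\1$.
\end{lemma}

\begin{proof}
By (T1), it suffices to prove this for $H_{3n}$ with $P$-probability $1-O(n^{-2})$. Let $B$ consist of its first $p=\lceil\eta n\rceil$ columns, for a small $\eta>0$. Apply Lemma \ref{lem:sparse} to $f(\nu)=\|B^T\nu\|_1/(\mu p)$, with $r$ a sufficiently small multiple of $n$. The failure probability is exponentially small.

We claim that some $y\in[-1,1]^p$ has $By/\sqrt n\ge v-\frac\epsilon2\1$. Otherwise separation gives a unit $\nu\ge0$ with
\[
\|B^T\nu\|_1/\sqrt n+\tfrac\epsilon2\|\nu\|_1<\nu\cdot v\le\delta\sqrt n.
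\]
For small $\delta$ this implies both $\|\nu\|_1\le\sqrt r/10$ and $f(\nu)<\frac12$, a contradiction.

By a union bound, with probability $1-O(n^{-2})$ the restriction of any row to any $j$ columns has squared norm at most $Cj\log(3n/j)$, for all $j$. While $j\geq1$ coordinates of $y$ are outside $\{\pm1\}$, apply partial coloring to them with $t=4\sqrt{\log(48n/j)}$. This at least halves $j$, and changes each entry of $By$ by at most $C\sqrt j\log(48n/j)$. The total change is at most $C\sqrt{\eta n}\log(1/\eta)$, with an absolute constant $C$. For small $\eta$ this is less than $\epsilon\sqrt n/2$. Pad the resulting sign vector with zeros.
\end{proof}

\subsubsection{Constructing the weights}

Take $y$ from Lemma \ref{lem:clip}, and take $\cY$ from Lemma \ref{lem:cell} with $b=1/A+\epsilon$. Put
\[
R=\frac{(b+\epsilon)\sqrt n}{(1-\epsilon)\kappa},\qquad X=R(x+\epsilon y).
\]
Since $H(x+y)\ge0$ and $z\ge\kappa\1$,
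\begin{equation}\label{eq:slack}
HX/\sqrt n\ge(b+\epsilon)z/\kappa\ge bz/\kappa+\epsilon\1.
\end{equation}
The set $X+\cY$ need not come close to an integer point. We show that a small random translate of it does, and then replace the translation by a rotation of the patterns.

Choose a deterministic $\delta_n\to0$ such that whp $\sigma\le\delta_n$ and the density in Lemma \ref{lem:cell} is at least $e^{-\delta_nn}$. Choose $\rho\to\infty$ with $\rho\le\Lambda$ and $\rho^2\delta_n\to0$. Let $\xi$ be a fresh standard normal vector.

By Poisson summation, the density of $\rho\xi$ modulo $\Z^n$ is everywhere at least $(1-3e^{-2\pi^2\rho^2})^n\ge e^{-n/\rho^4}$. So $\rho\xi$ falls in the periodic set $\Z^n-X-\cY$ with conditional probability at least $e^{-(\delta_n+\rho^{-4})n}$. By Gaussian concentration, its distance from that set is at most $\rho\sqrt{2(\delta_n+\rho^{-4})n}+O(\rho)=o(\sqrt n)$. Hence there are $Z\in\Z^n$ and $Y\in\cY$ with
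\begin{equation}\label{eq:Z}
Z=X+\rho\xi+Y+o(\sqrt n).
\end{equation}

We adjust $Z$ in two ways that preserve (\ref{eq:Z}). Both $\rho\xi$ and $Y$ are within $o(\sqrt n)$ of $[-\Lambda^2,\Lambda^2]^n$, so we may truncate the coordinates of $Z$ at $\pm\lceil\|X\|_\infty+2\Lambda^2\rceil$. Also $Z=Rx+o(R)$, where $R/\sqrt n\to\infty$ and $x$ is uniform on the sphere. So only $o(n)$ coordinates have $|Z_i|\le1$, and we replace those by $2$.

Let $V$ be the rotation in the plane of $x$ and $\xi$ that takes $x$ to the direction of $Rx+\rho\xi$. Then $\|V-I\|=O(\rho\sqrt n/R)$, and
\begin{align*}
|RVx-(Rx+\rho\xi)|&\le2\rho|\xi\cdot x|+\rho^2|\xi|^2/R=o(\sqrt n),\\
|(V-I)(\epsilon Ry+Y)|&=O\big(\rho\sqrt n(\sigma+\Lambda\bk)\big)=o(\sqrt n).
\end{align*}
Thus (\ref{eq:Z}) becomes $V^TZ=X+Y+o(\sqrt n)$.

Put $H'=HV^T$. The rotation $V$ depends only on $(x,\kappa,\xi)$, and it becomes $UVU^T$ when $x$ and $\xi$ are replaced by $Ux$ and $U\xi$ for an orthogonal $U$. So the law of $H'$ is orthogonally invariant. Since also $H'H'^T=HH^T$, the matrix $H'$ has the same law as $H$ under $Q$.

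By (\ref{eq:cell}), (\ref{eq:slack}) and $\|H\|\le3\sqrt n$, we have $H'Z/\sqrt n\ge\epsilon\1-v$ for some $v$ with $|v|=o(\sqrt n)$. Lemma \ref{lem:repair}, applied to $H'$, gives $k\in\{-1,0,1\}^n$ with $H'(Z+k)>0$. The vector $Z+k$ has no zero coordinate. Because $H'$ and $H$ have the same law, whp
\begin{equation}\label{eq:upper}
L_m\le\frac{(1/A+2\epsilon)\big((1+\epsilon)t_0+1\big)}{(1-\epsilon)\kappa}+2\Lambda^2+2.
\end{equation}
Together with Section \ref{sec:lower}, this shows that the margin determines the depth.

\begin{theorem}\label{thm:depth}
Let the patterns be independent and standard normal, and let $\bk$ satisfy (\ref{eq:range}). Then $A\kappa_mL_m/\sqrt{2\log(1/\bk)}\to1$ in $Q$-probability.
\end{theorem}

\begin{proof}
Use (\ref{eq:lower}), (\ref{eq:upper}) and $\kappa\Lambda^2\to0$, and let $\epsilon\to0$.
\end{proof}

\subsection{The number of lost patterns}

Combining Theorems \ref{thm:margin} and \ref{thm:depth} gives the main result. All probabilities in it refer to $P$.

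\begin{theorem}\label{thm:main}
Consider independent standard normal patterns at zero margin, with weights in $\{0,\pm1,\dots,\pm L\}$ or in $\{\pm1,\dots,\pm L\}$. Let $c_*=4e^{-(3+\gamma)/2}$, and let $W_k$ be the sum of the first $k$ terms of a sequence of independent copies of $g_-^2$.
\begin{enumerate}
\item If $L\to\infty$ and $L=o(n\sqrt{\log n})$, then
\[
\frac{M-M_L}{n\sqrt{\log L}/L}\to c_*\qquad\text{in probability}.
\]
\item If $L/(n\sqrt{\log n})\to\tau\in(0,\infty)$, then for each fixed $k\ge1$,
\[
P(M-M_L\ge k)\to2\int_0^{c_*/(2\tau)}P(W_{k-1}\le u<W_k)\,du.
\]
\item The variable $c_*n\sqrt{\log n}/(2L_*)$ converges to the law with density $\erfc(\sqrt{u/2})$ on $u>0$. In particular, $P(M_L=M)\to1$ if and only if $L/(n\sqrt{\log n})\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\hat\kappa=\sqrt{2\log L}/(AL)$. Then $\log(1/\hat\kappa)\sim\log L$ and $4\mu n\hat\kappa=c_*n\sqrt{\log L}/L$. In cases 1 and 2, the sequence $\bk=j\hat\kappa$ satisfies (\ref{eq:range}) for each fixed $j\ge2$.

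Theorem \ref{thm:depth} gives $L_m/L=(1+o(1))\hat\kappa/\kappa_m$ under $Q$. The ratio $\kappa_m/\bk$ has a continuous limit law. So the events $\{L_m>L\}$ and $\{\kappa_m\le\hat\kappa\}$ differ by a set of $Q$-probability $o(1)$. The times $m\le M$ with $L_m>L$ are the last $M-M_L$ ones. The definition of $Q$ therefore gives
\begin{equation}\label{eq:final}
E\big|\min\{M-M_L,\,N(j\hat\kappa)\}-N(\hat\kappa)\big|=o(n\hat\kappa).
\end{equation}

In case 1, take $j=2$. By Theorem \ref{thm:margin}, $N(\hat\kappa)\sim4\mu n\hat\kappa$ and $N(2\hat\kappa)\sim8\mu n\hat\kappa$. So whp the minimum is $M-M_L$, and the claim follows.

In case 2, the two integers compared in (\ref{eq:final}) are equal whp. By Theorem \ref{thm:margin}, $P(N(j\hat\kappa)\ge k)\to1$ as $n\to\infty$ and then $j\to\infty$. Hence
\[
P(M-M_L\ge k)=P(\kappa_{M-k+1}\le\hat\kappa)+o(1).
\]
Since $2\mu n\hat\kappa\to c_*/(2\tau)$, Theorem \ref{thm:margin} gives the claim. Part 3 is the case $k=1$, because $L_*>L$ exactly when $M-M_L\ge1$.
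\end{proof}

Informally, the digital perceptron approaches the box-constrained one in three stages. First, the capacities per weight agree as soon as $L\to\infty$. Part 1 allows arbitrarily slow growth of $L$, so it also covers the customary order of limits: for every $\epsilon>0$,
\[
\lim_{L\to\infty}\limsup_{n\to\infty}P\Big(\Big|\frac{M_L}n-2+c_*\frac{\sqrt{\log L}}L\Big|>\epsilon\frac{\sqrt{\log L}}L\Big)=0.
\]
Second, the critical windows merge at depth of order $\sqrt{n\log n}$. If $L\sim\tau\sqrt{n\log n}$, then part 1 and (\ref{eq:wendel}) give
\[
(M_L-2n)/\sqrt{2n}\ \Rightarrow\ \mathcal N\big(-c_*/(2\tau),\,1\big).
\]
Third, the two capacities become equal at depth of order $n\sqrt{\log n}$.

\section{Conclusion}\label{sec:conc}

For Gaussian patterns at zero margin, we have determined how far the box-constrained bound lies above the capacity of a digital perceptron of large depth. The answer has two sources. The volume of the solution cone fixes the length of the shortest integer solution, and its Gaussian width fixes how small the largest weight can be made at that length.

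The second effect accounts for the factor $\sqrt{\log n}$ in $L_*$. The first applies to every encoding of the weights. By (\ref{eq:vol}) and the tightness of $n\kappa_M$, a deterministic set $\mathcal X\subset\R^n$ with $|\mathcal X|^{1/n}=o(n)$ misses $\cC_M$ whp. So no fixed encoding that loses no pattern saves more than $\frac12\log_2\log n+O(1)$ bits per weight over plain integers.

We do not compute the capacity at any particular finite depth, and we do not treat a fixed positive margin. Our proofs rely on rotation invariance, so they do not cover $\pm1$ patterns. Finally, the step (\ref{eq:Z}) only proves that suitable weights exist. We do not know whether the constant $c_*$ can be attained in polynomial time.

\end{document}
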